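# High-Dimensional Gaussian Graphical Model Selection: Necessity of Local Separation and a Sharp Chebyshev Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anandkumar, Tan and Willsky proposed small local separators as a sufficient condition for learning walk-summable Gaussian graphical models. We prove that, once weak edges are allowed, this condition is necessary for every estimator. The task is to report all edges of partial correlation at least $\theta$ in absolute value, and no non-edge. Let $\eta$ be the number of nodes needed to block the indirect paths of length at most $\operatorname{arccosh}(1/\theta)/\operatorname{arccosh}(1/\alpha)$ between two nodes. For attractive $\alpha$-walk-summable models on any family of $p$-node graphs, the sample complexity is $\Omega(\sqrt\eta+\log p)$ and $O((1+\eta)\log p)$. The upper bound is tight when the graph contains enough disjoint short paths. For graphs of girth at least $g\ge6$ and potentials of either sign, we find the exact threshold $\theta^*=1/T_{\lceil g/2\rceil}(1/\alpha)$, where $T_\ell$ is the Chebyshev polynomial. Above $\theta^*$ the sample complexity is $\Theta(\log p)$. At or below $\theta^*$ it is $\Omega(\sqrt p)$.

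## 1. Introduction

A Gaussian graphical model records which pairs among $p$ variables remain dependent when all the others are held fixed. A basic question is which properties of the graph allow its edges to be found from far fewer than $p$ samples.

Anandkumar, Tan and Willsky (2011), henceforth ATW, proposed *local separation* as an answer. Suppose that the model is $\alpha$-walk-summable, and that a bounded number of nodes blocks all paths of length at most $\gamma$ between any two non-neighbors. Then the conditional covariance of non-neighbors is $O(\alpha^\gamma)$. If the weakest edge potential $J_{\min}$ is much larger than this, and a non-cancellation condition holds, their test recovers the graph from $O(J_{\min}^{-2}\log p)$ samples.

Later work suggests that local separation is needed only by that particular test, since Kelner et al. (2020) learn walk-summable models on arbitrary graphs. However, both guarantees require *every* edge to be strong. In a normalized model, a node of degree $\Delta$ forces $J_{\min}\le\Delta^{-1/2}$, so a single large hub makes both sample bounds large. On such graphs the natural goal is to find the strong edges while tolerating the weak ones. We show that, for this goal, local separation governs what any estimator can do.

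### 1.1 Summary of Results

Let $T_\ell$ be the Chebyshev polynomial of the first kind, and put
$$\tau_\ell:=\frac1{T_\ell(1/\alpha)}=\frac{2}{\varrho^{\ell}+\varrho^{-\ell}},\qquad \varrho:=\frac{\alpha}{1+\sqrt{1-\alpha^2}}<\alpha .$$

Our main result is a non-asymptotic lower bound (Theorem 5). A bundle of $t$ disjoint paths of length $\ell$ can imitate an edge of strength exactly $\tau_\ell$. If the bundle is hidden among $m$ similar paths, exposing the imitation takes order $t\log(1+m/t^2)$ samples.

Second, we match this bound with a greedy test, and so characterize the sample complexity in terms of local separators (Theorem 6). In particular, attractive models on a subgraph-closed class need either $\Theta(\log p)$ or $\Omega(\sqrt p)$ samples. The first case occurs if and only if the class has bounded local separators at the path length determined by $\theta$ (Corollary 7).

Third, we work out two families considered by ATW. For girth at least $g\ge6$, the weakest edge that can be found from $O(\log p)$ samples is determined exactly: the threshold is $\tau_{\lceil g/2\rceil}$ (Corollary 8). For example, when $\alpha=1/2$ and $g=6$, any fixed strength above $1/26$ needs only $O(\log p)$ samples, while strength $1/26$ needs $\Omega(\sqrt p)$. For Erdős–Rényi graphs of degree $p^\beta$, $\beta<1/2$, we find the exponent of the sample complexity for attractive models (Corollary 9).

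Thus the error term $\alpha^\gamma$ of ATW can be lowered to order $\varrho^\gamma$, and no estimator using $o(\sqrt p)$ samples can lower it further.

### 1.2 Related Work

For exact recovery, Wang, Wainwright and Ramchandran (2010) proved an $\Omega(J_{\min}^{-2}\log p)$ lower bound, and ATW proved an $\Omega(c\log p)$ bound for random graphs of mean degree $c$. Misra, Vuffray and Lokhov (2020) and Kelner et al. (2020) give upper bounds in terms of the degree and the weakest edge. Tandon et al. (2014) give lower bounds for exact recovery of Ising models under girth and path restrictions.

The closest result to ours is due to Ren, Sun, Zhang and Zhou (2015). They show that consistent estimation of one entry of a well-conditioned precision matrix of maximum degree $\Delta\le p^{1/2-\epsilon}$ requires $n\gg\Delta\log p$. Their bound is a worst case over all graphs of that degree, and corresponds to $\ell=2$ in Theorem 5. It does not apply to a prescribed graph, to graphs of large girth, or to graphs with bounded local separators. We follow them in testing against a sparse mixture, and the second-moment calculation is classical (see Baraud, 2002). Our contribution is an extremal mixture for every path length, and the resulting characterization and exact threshold.

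The upper bounds borrow several ideas. Polynomial approximation of inverses of sparse matrices goes back to Demko, Moss and Smith (1984). Wu, Srikant and Ni (2013) observed that one should also block the indirect paths between neighbors, which they do by exhaustive search. Our greedy step follows the potential argument of Bresler (2015) and the eigenvalue bound of Das and Kempe (2011). Estimation of quadratic functionals from about $\sqrt p$ samples is familiar in regression (e.g., Kong and Valiant, 2018).

**Paper Outline.** Section 2 sets up the problem. Section 3 states the upper bounds, and Section 4 the lower bounds. Section 5 treats specific graph families, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Preliminaries and System Model

### 2.1 Gaussian Graphical Models

Let $V=\{1,\dots,p\}$ with $p\ge3$. We observe $n$ independent copies of $X\sim\mathcal N(0,\Sigma)$, and write $J=\Sigma^{-1}$. The partial correlation matrix $R$ has zero diagonal and entries $R(i,j)=-J(i,j)/\sqrt{J(i,i)J(j,j)}$. The conditional correlation of $X_i$ and $X_j$ given $X_S$ is $\rho(i,j|S)$.

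Fix $\alpha\in(0,1)$. The model is *$\alpha$-walk-summable* if the entrywise absolute value $\overline R$ has spectral norm at most $\alpha$ (Malioutov, Johnson and Willsky, 2006). It is *attractive* if $R\ge0$ entrywise. It is *Markov on $G$* if $R$ vanishes on the non-edges of $G$. Edges of $G$ may carry arbitrarily small or zero weight.

A *family* $\mathscr G$ is a set of graphs on $V$ that is closed under relabeling and contains a graph with an edge. The relabelings of a single graph are an example.

**Definition 1 (Recovery at Level $\theta$).** Let $0<\theta\le\alpha$. A set of pairs $\widehat E$ recovers the model at level $\theta$ if
$$\{(i,j):|R(i,j)|\ge\theta\}\subseteq\widehat E\subseteq\{(i,j):R(i,j)\ne0\}.$$
Let $n(\mathscr G,\theta)$ be the least sample size at which some estimator achieves this with probability at least $3/4$, for every $\alpha$-walk-summable model Markov on a member of $\mathscr G$. Define $n_+(\mathscr G,\theta)\le n(\mathscr G,\theta)$ likewise for attractive models.

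When all nonzero weights are at least $\theta$ in absolute value, this is exact recovery.

### 2.2 Local Separators

**Definition 2 (Local Separator Size).** For $\gamma\ge1$, let $\eta_\gamma(G)$ be the least $\eta$ with the following property. For all $i\ne j$, some set of at most $\eta$ nodes in $V\setminus\{i,j\}$ meets every $i$–$j$ path of length between $2$ and $\gamma$. Put $\eta_\gamma(\mathscr G)=\max_{G\in\mathscr G}\eta_\gamma(G)$.

This is the path formulation of the ATW criterion, imposed on $G$ and on all its subgraphs.

The *theta graph* $\Theta_{t,\ell}$ consists of two *hubs* joined by $t$ internally disjoint paths of length $\ell$. Theta graphs are the only obstruction to local separation:
$$\eta_\gamma(G)=\eta\ge1\quad\Longrightarrow\quad G\supseteq\Theta_{\lceil\eta/\gamma^2\rceil,\ell}\ \text{ for some }2\le\ell\le\gamma. \tag{1}$$
To see this, take a pair that needs $\eta$ nodes, and a maximal collection of internally disjoint paths of lengths in $[2,\gamma]$ between them. The inner nodes of these paths meet every path of such a length. So there are at least $\eta/\gamma$ paths, and at least $\eta/\gamma^2$ of them have the same length.

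## 3. Guarantees for Recovery of Strong Edges

### 3.1 Graphs with Small Local Separators

Given $\eta$, $\gamma$ and $\epsilon\in(0,1)$, set
$$K=\frac{1+\alpha}{1-\alpha},\qquad\lambda=\frac{\epsilon}{144K(1+\eta)},\qquad k=\frac{2\log(2K)}{\lambda}.$$
Split the sample into halves, with empirical conditional correlations $\hat\rho_1$ and $\hat\rho_2$.

> **Algorithm 1.** For each pair $i\neq j$, start from $S=\emptyset$.
> 1. While $|S|\le k$ and some $v\notin S\cup\{i,j\}$ has $\max\{\hat\rho_1(i,v|S)^2,\hat\rho_1(j,v|S)^2\}>\lambda$, add $v$ to $S$.
> 2. Report $(i,j)$ if $|\hat\rho_2(i,j|S)|>\tau_{\gamma+1}+\epsilon/2$.

The running time is bounded by a fixed polynomial in $n$ and $p$.

**Theorem 3 (Greedy Test).** Let the model be $\alpha$-walk-summable and Markov on $G$, with $\eta_\gamma(G)\le\eta$. Let $n\ge C_\alpha(1+\eta)\epsilon^{-2}\log p$. With probability at least $1-p^{-2}$, Algorithm 1 recovers the model at every level $\theta$ greater than

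1. $\tau_{\gamma+1}+\epsilon$, if the model is attractive;
2. $\tau_{\gamma+1}+\epsilon$, if $G$ has girth at least $\gamma+4$;
3. $\alpha\tau_\gamma+\epsilon$, in general.

The proof is in Appendix B.2.

### 3.2 Sparse Graphs with Large Local Separators

A graph is *$d$-degenerate* if each of its subgraphs has a node of degree at most $d$. The next bound shows that the $\sqrt p$ in our lower bounds is essentially tight for sparse graphs. We make no claim about the running time of its estimator.

**Theorem 4 (Degenerate Graphs).** If all graphs in $\mathscr G$ are $d$-degenerate, then
$$n(\mathscr G,\theta)\le C_\alpha\,\theta^{-4}\,d\sqrt{p\log p}.$$

The proof is in Appendix B.3.

## 4. Necessary Conditions for Recovery of Strong Edges

### 4.1 A Non-Asymptotic Converse

**Theorem 5 (Converse).** Let $\ell\ge2$, $1\le t\le m$ and $0<\theta\le\tau_\ell$. Suppose that some graph in $\mathscr G$ contains $\Theta_{t,\ell}$ and $m$ further paths on $\ell-1$ nodes, all vertex-disjoint. Then
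$$n_+(\mathscr G,\theta)>\frac{(1-\alpha)^2}{16}\cdot\frac{\tau_\ell}{\theta}\cdot t\,\log\Big(1+\frac{m}{4t^2}\Big). \tag{2}$$

The proof is in Appendix C.2.

**Remarks:**

1. **One pair suffices.** The bound holds for deciding whether a single prescribed pair has $R(i,j)=0$ or $R(i,j)=\theta$. It therefore also applies to estimating $R(i,j)$ with error below $\theta/2$.
2. **The hard instances are locally separated.** Each is a forest or has girth $2\ell$, so every ball of radius $\ell-1$ induces a tree. They satisfy the ATW criterion with $\eta=1$ and $\gamma=\ell-1$.

### 4.2 Characterization by Local Separators

The path length that matters at level $\theta$ is
$$\gamma(\theta):=\max\{\ell:\tau_\ell\ge\theta\}=\left\lfloor\frac{\operatorname{arccosh}(1/\theta)}{\operatorname{arccosh}(1/\alpha)}\right\rfloor .$$

**Theorem 6 (Sample Complexity).** Fix $0<\theta\le\alpha$ and put $\gamma=\gamma(\theta)$. There are $c,C>0$, depending only on $\alpha$ and $\theta$, such that the following hold for every family $\mathscr G$, with $\eta=\eta_\gamma(\mathscr G)$.

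1. We have $c\,(\sqrt\eta+\log p)\le n_+(\mathscr G,\theta)\le C(1+\eta)\log p$.
2. Fix $\kappa>0$. Suppose that $\eta\ge1$, and that a graph attaining $\eta$ contains at least $p^\kappa\eta^2$ vertex-disjoint paths on $\gamma-1$ nodes. Then, as $p\to\infty$,
$$n_+(\mathscr G,\theta)=\Theta(\eta\log p).$$
3. For arbitrary signs, $n_+(\mathscr G,\theta)\le n(\mathscr G,\theta)\le C(1+\eta_{\gamma+1}(\mathscr G))\log p$. If $\theta>\alpha\tau_\gamma$, then $\eta_{\gamma+1}(\mathscr G)$ may be replaced by $\eta$.

The proof is in Appendix C.3.

**Remarks:**

1. **Individual graphs.** The theorem applies to the relabelings of any one graph. The maximum degree plays no role.
2. **Both ends of part 1 occur.** Part 2 attains the upper end. A theta graph with $\ell\le\gamma$ that spans $V$ is 2-degenerate and has $\eta=\Theta(p)$. By Theorem 4 it attains the lower end up to a factor $\sqrt{\log p}$. So part 2 needs some hypothesis beyond the value of $\eta$.

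### 4.3 Proof Techniques

Chebyshev approximation shows that two nodes at distance $\ell$ have correlation at most $\tau_\ell$. The degree-normalized model on $\Theta_{t,\ell}$ attains this value for every $t$, although the edges at its hubs have weight only $\alpha/\sqrt{2t}$. We attach the hubs to $t$ paths chosen at random from $m$. We compare this with a model in which no path is attached and the hubs are adjacent. The two hubs have exactly the same joint law in both cases. Given their samples, what remains is the detection of a sparse Gaussian mean.

## 5. Implications for Graph Families

In Corollaries 7–9, $\alpha$ and $\theta$ are fixed and $p\to\infty$.

### 5.1 Subgraph-Closed Classes

**Corollary 7 (Dichotomy).** Let $\mathscr C$ be a class of finite graphs closed under isomorphism and subgraphs, whose members on $V$ form a family $\mathscr C_p$ for each $p$. If $\eta_{\gamma(\theta)}$ is bounded on $\mathscr C$, then $n_+(\mathscr C_p,\theta)=\Theta(\log p)$. Otherwise $n_+(\mathscr C_p,\theta)=\Omega(\sqrt p)$.

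*Proof.* In the unbounded case, (1) gives an $\ell\le\gamma(\theta)$ such that $\mathscr C$ contains $\Theta_{t,\ell}$ for all $t$. Passing to subgraphs gives $\eta_{\gamma(\theta)}(\mathscr C_p)\ge\lfloor(p-2)/(\ell-1)\rfloor$. Both cases now follow from Theorem 6. ∎

### 5.2 Large Girth

**Corollary 8 (Exact Threshold).** Let $\mathscr G$ consist of the graphs of girth at least $g\ge6$, and let $\ell=\lceil g/2\rceil$. Then
$$n(\mathscr G,\theta)=\begin{cases}\Theta(\log p),&\tau_\ell<\theta\le\alpha,\\[2pt] \Omega(\sqrt p),&\theta\le\tau_\ell .\end{cases}$$
In the second case, $n(\mathscr G,\theta)=O(p^{1/2+1/(\ell-1)}\sqrt{\log p})$. Planar graphs of girth at least $g$ have the same threshold, and for them $O(\sqrt{p\log p})$ samples suffice in the second case.

*Proof.* Two nodes are joined by at most one path of length less than $\ell$, so $\eta_{\ell-1}\le1$. Since $g\ge\ell+3$, part 2 of Theorem 3 applies with $\gamma=\ell-1$. The $\Omega(\log p)$ bound is in Theorem 6.

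The graphs $\Theta_{t,\ell}$ are planar and have girth at least $2\ell\ge g$. So Corollary 7 gives the $\Omega(\sqrt p)$ bound.

A graph of girth at least $g$ and minimum degree $d$ has at least $(d-1)^{\ell-1}$ nodes. Hence the degeneracy is at most $1+p^{1/(\ell-1)}$, and it is at most $5$ for planar graphs. Apply Theorem 4. ∎

The path threshold supplied by girth $g$ is thus $\lceil g/2\rceil-1$, rather than the value $g$ stated by ATW.

### 5.3 Erdős–Rényi Graphs

**Corollary 9 (Polynomial Degree).** Let $G$ be an Erdős–Rényi graph with edge probability $p^{\beta-1}$, where $0<\beta<1/2$. Let $\mathscr G$ consist of its relabelings. Asymptotically almost surely,
$$n_+(\mathscr G,\theta)=p^{\min\{\beta,\ (\beta\gamma(\theta)-1)_+\}+o(1)}.$$

The proof is in Appendix C.4.

### 5.4 Exact Recovery by Conditional Covariance Thresholding

The ATW test of order $h$ reports $(i,j)$ when $\min_{|S|\le h}|\Sigma(i,j|S)|$ exceeds a threshold. For unit-diagonal $J$, its analysis assumes $J_{\min}\gg\alpha^\gamma$.

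For bounded $\eta_\gamma$, Theorem 3 gives exact recovery from $O(J_{\min}^{-2}\log p)$ samples as soon as $J_{\min}\ge2\alpha\tau_\gamma$, which is of order $\varrho^\gamma$. Below this order, the ATW test can fail even with exact statistics.

**Proposition 10.** Let $\gamma\ge1$, $\theta\le(1-\alpha)\tau_{\gamma+1}/4$ and $t=\lfloor\alpha^2/(2\theta^2)\rfloor$. There is an attractive $\alpha$-walk-summable model with unit diagonal, $J_{\min}=\theta$ and $\eta_\gamma\le1$ on which the ATW test fails for every threshold and every order $h\le t/2$.

The proof is in Appendix C.5.

## 6. Conclusion

When weak edges are allowed, local separator size determines how many samples are needed to find the strong edges. The relevant path length is set by a Chebyshev polynomial.

Three gaps remain. Our bounds do not match in their joint dependence on $\eta$ and a vanishing $\theta$. They do not match for dense families with $\eta\gg\sqrt p$. Finally, for signed models on general families and $\tau_{\gamma+1}<\theta\le\alpha\tau_\gamma$, the lower bound uses $\eta_\gamma$ while the upper bound uses $\eta_{\gamma+1}$.

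## Appendix A. Conditional Correlations under Walk-Summability

**Lemma 11 (Chebyshev Bound).** Let $W$ be symmetric with $\|W\|\le\alpha$, and let $\Gamma=(I-W)^{-1}$. If $x^TW^ry=0$ for $0\le r<\ell$, then
$$|x^T\Gamma y|\le\tau_\ell\sqrt{x^T\Gamma x\cdot y^T\Gamma y}.$$

*Proof.* Let $q(z)=\tau_\ell T_\ell(z/\alpha)$. Since $q(1)=1$, the function $(1-q(z))/(1-z)$ is a polynomial of degree less than $\ell$. Hence $x^T\Gamma(I-q(W))y=0$. Therefore $x^T\Gamma y=x^T\Gamma^{1/2}q(W)\Gamma^{1/2}y$, and $\|q(W)\|\le\tau_\ell$. ∎

**Lemma 12 (Effect of a Local Separator).** Let the model be $\alpha$-walk-summable and Markov on $G$, and let $\ell\ge2$. Suppose $U\subseteq V\setminus\{i,j\}$ meets every $i$–$j$ path of length in $[2,\ell-1]$. With $\rho=\rho(i,j|U)$:

- (a) if $R(i,j)=0$, then $|\rho|\le\tau_\ell$;
- (b) if the model is attractive, then $R(i,j)\le\rho$;
- (c) $|R(i,j)|\le\max\{|\rho|,\tau_{\ell-2}\}$;
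- (d) $|R(i,j)|\le\alpha\tau_{\ell-1}+(|\rho|-\tau_\ell)_+$.

*Proof.* Rescale so that $J=I-R$. Put $B=V\setminus(U\cup\{i,j\})$ and $W=R(B,B)$. For $a,b\in\{i,j\}$, let $r_a=R(B,a)$ and $M_{ab}=r_a^T(I-W)^{-1}r_b$.

Given $X_U$, the precision matrix of $(X_i,X_j)$ has diagonal entries $1-M_{ii}$ and $1-M_{jj}$, and off-diagonal entry $-R(i,j)-M_{ij}$. Set
$$u=\sqrt{(1-M_{ii})(1-M_{jj})},\qquad v=\sqrt{M_{ii}M_{jj}}.$$
Then $u+v\le1$ by Cauchy–Schwarz, and
$$R(i,j)=\rho u-M_{ij}.\tag{3}$$

We bound $M_{ij}$ in two ways. First, restrict $R$ to $V\setminus U$ and set its $(i,j)$ and $(j,i)$ entries to zero. The resulting matrix has norm at most $\|\overline R\|\le\alpha$. In its graph, $i$ and $j$ are at distance at least $\ell$, and in its model their correlation is $M_{ij}/u$. Lemma 11 gives $|M_{ij}|\le\tau_\ell u$.

Second, $r_i^TW^rr_j=0$ for $r<\ell-2$. Otherwise an $i$–$j$ path of length in $[2,\ell-1]$ would avoid $U$. Lemma 11 gives $|M_{ij}|\le\tau_{\ell-2}v\le\tau_{\ell-2}(1-u)$.

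By (3), the first bound gives (a) and the second gives (c). In an attractive model $M_{ij}\ge0$, which gives (b). For (d), we have
$$|R(i,j)|\le(|\rho|-\tau_\ell)_++\tau_\ell u+\min\{\tau_\ell u,\ \tau_{\ell-2}(1-u)\}.$$
Since $\tau_\ell\le\tau_{\ell-2}$, the sum of the last two terms is largest when the two entries of the minimum agree. Its value there is $2/(T_\ell(1/\alpha)+T_{\ell-2}(1/\alpha))$, which equals $\alpha\tau_{\ell-1}$ by the Chebyshev recurrence. ∎

## Appendix B. Sample-Based Analysis

### B.1 Concentration

Call an empirical covariance $\widehat\Sigma$ *$\delta$-accurate on $U$* if
$$(1-\delta)\Sigma(U,U)\preceq\widehat\Sigma(U,U)\preceq(1+\delta)\Sigma(U,U).$$
Fix $U$ and $\delta\in(0,1)$. Given $C_0(|U|+x)/\delta^2$ samples, with $C_0$ absolute, this holds with probability at least $1-2e^{-x}$ (Davidson and Szarek, 2001). By a union bound, $O(s\delta^{-2}\log p)$ samples give $\delta$-accuracy on all sets of size at most $s$, with probability at least $1-p^{-10}$.

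Schur complements are monotone and homogeneous. So conditional covariance matrices within $U$ inherit $\delta$-accuracy.

### B.2 Proof of Theorem 3

The algorithm is invariant under rescaling, so assume $J=I-R$. Put $\delta=\sqrt{\epsilon/72}$, so that $\lambda=\delta^2/(2K(1+\eta))$. With probability at least $1-p^{-10}$, the first half of the sample is $\delta$-accurate on all sets of size at most $k+\eta+4$. On this event, every empirical conditional covariance matrix used below has its spectrum in $[\frac{1-\delta}{1+\alpha},\frac{1+\delta}{1-\alpha}]$. The endpoints of this interval have ratio at most $2K$.

*Termination.* Each insertion multiplies $\widehat\Sigma_1(i,i|S)\widehat\Sigma_1(j,j|S)$ by at most $1-\lambda$. After $h$ insertions we have $(2K)^{-2}\le e^{-\lambda h}$, so $h\le k$. The loop therefore stops because no node $v$ qualifies.

*Stability of the final set $S$.* Let $S'$ be disjoint from $S\cup\{i,j\}$, with $|S'|\le\eta$. The empirical correlation matrix of $X_{S'}$ given $X_S$ has least eigenvalue at least $1/(2K)$. So the squared empirical multiple correlation of $X_i$ with $X_{S'}$, given $X_S$, is at most $2K\eta\lambda\le\delta^2$.

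Let $r_i$ be the corresponding population multiple correlation. Scale $X_i$, and the linear combination of $X_{S'}$ attaining $r_i$, to unit conditional variance. Their empirical conditional covariance is at most $(1+\delta)\delta$ in absolute value, and lies within $\delta$ of $r_i$. Hence $r_i\le3\delta$, and likewise $r_j\le3\delta$. The law of total covariance gives
$$\Big|\rho(i,j|S)-\rho(i,j|S\cup S')\sqrt{(1-r_i^2)(1-r_j^2)}\Big|\le r_ir_j .$$
It follows that $|\rho(i,j|S)-\rho(i,j|S\cup S')|\le18\delta^2=\epsilon/4$.

*The second half.* Condition on the first half, and let $N$ be the size of the second. The residual scatter matrix of $(X_i,X_j)$ given $X_S$ is Wishart with $N-|S|\ge N/2$ degrees of freedom. Its scale is the true conditional covariance. By B.1, $|\hat\rho_2(i,j|S)-\rho(i,j|S)|\le\epsilon/4$ for all pairs, with probability at least $1-p^{-8}$.

*Conclusion.* Let $U$ be the union of $S$ and a separator for $(i,j)$ from Definition 2. We have shown that
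$$|\hat\rho_2(i,j|S)-\rho(i,j|U)|\le\epsilon/2 .$$
Apply Lemma 12 with $\ell=\gamma+1$. By (a), no pair with $R(i,j)=0$ is reported. An unreported pair has $|\rho(i,j|U)|\le\tau_{\gamma+1}+\epsilon$, so (b) and (d) give parts 1 and 3.

If the girth is at least $\gamma+4$, the ends of an edge are joined by no path of length in $[2,\gamma+2]$. Then (c), with $\ell=\gamma+3$, gives part 2. ∎

### B.3 Proof of Theorem 4

Constants $C,C_1,C_2$ depend only on $\alpha$. Let $\epsilon=c_\alpha\theta$ with $c_\alpha$ small, and let $\delta=\epsilon/\sqrt d$. We use six independent batches of size $N=\lceil A\epsilon^{-4}d\sqrt{p\log p}\rceil$, where $A=A(\alpha)$ is large. Each of the $O(p^2)$ events below can be made to fail with probability at most $p^{-10}$, for a total below $1/4$.

Use one batch to standardize the coordinates. This leaves $R$ unchanged and puts the spectrum of $\Sigma$ in $[1/(2K),2K]$. It now suffices to estimate every entry of $J$ within $C\epsilon$, and then to threshold the estimated partial correlations at $\theta/2$.

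If $d>\sqrt{p/\log p}$, one batch is $\epsilon$-accurate on $V$ and we invert it. So assume $d\le\sqrt{p/\log p}$. Then
$$\zeta:=\sqrt{\frac{\log p}N}+\frac{\sqrt{p\log p}}N\le\frac{2\delta^2}{\sqrt A}.$$

We use the following bound twice. Let $Z,Z'$ be independent centered Gaussian vectors of dimension at most $p$, with covariances $\preceq(C/N)I$. Let $y,y',Q$ be fixed, with norms at most $C$. Then, with probability at least $1-p^{-10}$,
$$|(y+Z)^TQ(y'+Z')-y^TQy'|\le C\zeta.\tag{4}$$
Indeed, with high probability $\|Z'\|^2\le Cp/N$ and $|y^TQZ'|\le C\sqrt{\log p/N}$. Given such a $Z'$, the remaining term is Gaussian with variance at most $C(1+p/N)/N$.

*Step 1: sparse columns.* Put $\Delta=\sqrt{p/\log p}$, and let $H_0$ be the set of nodes of degree above $\Delta$. There are at most $dp$ edges, so $|H_0|\le2d\sqrt{p\log p}\le2\epsilon^4N/A$.

A new batch is $\delta$-accurate on all sets of size at most $2\Delta+2$. Let $u_i$ minimize $\frac12u^T\widehat\Sigma u-e_i^Tu$ over vectors with at most $\Delta+1$ nonzero entries. Comparison with $u=0$ gives $\|u_i\|\le C$. For $i\notin H_0$, compare with $Je_i$. The difference $w=u_i-Je_i$ satisfies
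$$\tfrac12w^T\widehat\Sigma w\le-w^T(\widehat\Sigma-\Sigma)Je_i\le C\delta\|w\|,$$
so $\|w\|\le C\delta$.

*Step 2: validation.* From two new batches, form $q_i=(\widehat\Sigma'u_i-e_i)^T(\widehat\Sigma''u_i-e_i)$. Regressing $X$ on $u_i^TX$ shows that $\widehat\Sigma'u_i=\chi\Sigma u_i+Z$, where $N\chi\sim\chi^2_N$. Given $\chi$, the vector $Z$ is centered Gaussian with covariance $\preceq(C\chi/N)I$. The same holds for $\widehat\Sigma''$.

With high probability $|\chi-1|\le C\zeta$, so (4) gives
$$\big|q_i-\|\Sigma(u_i-Je_i)\|^2\big|\le\delta^2 .$$
Let $H=\{i:q_i>C_1\delta^2\}$ and $L=V\setminus H$. For suitable $C_1,C_2$, we have $H\subseteq H_0$, and $\|u_i-Je_i\|\le C_2\delta$ for all $i\in L$. Only the block $J(H,H)$ remains to be estimated.

*Step 3: a spectral estimate of $J(L,L)$.* Choose a symmetric $L\times L$ matrix $Q$ whose graph is $d$-degenerate and whose $i$th column is within $C_2\delta$ of $u_i$ restricted to $L$, for each $i\in L$. Such a matrix exists, since $J(L,L)$ is one.

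The graph of $Q-J(L,L)$ can be oriented with out-degrees at most $2d$. Hence $Q-J(L,L)=F+F^T$, where $F$ has at most $2d+1$ nonzero entries per row and column norms at most $2C_2\delta$. Cauchy–Schwarz in each row gives $\|F\|\le2C_2\delta\sqrt{2d+1}$. Thus $\|Q-J(L,L)\|\le C\epsilon$.

*Step 4: the block $J(H,H)$.* The matrix of regression coefficients of $X_L$ on $X_H$ is $B=-J(L,L)^{-1}J(L,H)$, and
$$J(H,H)=\Sigma(H,H)^{-1}+B^TJ(L,L)B .$$
The last two batches are $\epsilon$-accurate on $H$, because $|H|\le2\epsilon^4N/A$. This gives the first term within $C\epsilon$.

Let $\widehat B'$ and $\widehat B''$ be the least-squares estimates of $B$ from these batches. Given the samples of $X_H$, each column of $\widehat B'-B$ or $\widehat B''-B$ is centered Gaussian with covariance $\preceq(C/N)I$, and the two matrices are independent. By (4) and Step 3, $\widehat B'^TQ\widehat B''$ estimates the second term entrywise within $C\epsilon$. ∎

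## Appendix C. Proofs of the Necessary Conditions

### C.1 The Extremal Model

A *strand* is a path on $\ell-1$ nodes with weight $\alpha/2$ on each edge. Let $W$ be its weight matrix, so that $\|W\|\le\alpha$. Put $F=[e_1,e_{\ell-1}]$ and
$$M=\frac{\alpha^2}{2}F^T(I-W)^{-1}F=\begin{pmatrix}a&b\\b&a\end{pmatrix}.$$

Take $t$ strands and two hubs, labeled $1$ and $2$. For $s\in[0,1]$, join hub 1 to the first node of every strand and hub 2 to the last node, with weight $w=\alpha\sqrt{s/(2t)}$. Let $R_s$ be the resulting weight matrix on $\Theta_{t,\ell}$.

**Lemma 13.** The model $J=I-R_s$ is attractive and $\alpha$-walk-summable. The hubs have marginal precision matrix $I-sM\succeq(1-\alpha)I$, and correlation $sb/(1-sa)$. At $s=1$ this correlation equals $\tau_\ell$. In particular, $a\le\alpha$ and $b\ge(1-\alpha)\tau_\ell$.

*Proof.* Let $A$ and $D$ be the adjacency and degree matrices of $\Theta_{t,\ell}$. Then $R_1=\alpha D^{-1/2}AD^{-1/2}$ has norm $\alpha$, and $0\le R_s\le R_1$ entrywise. This gives walk-summability. The marginal precision matrix is a Schur complement of $J\succeq(1-\alpha)I$, and equals $I-tw^2F^T(I-W)^{-1}F=I-sM$.

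For $s=1$, rescale the model to have precision matrix $D-\alpha A$. The conditional mean $f(v)=\mathbb E[X_v\mid X_1=1]$ is the unique function with $f(1)=1$ such that $(D-\alpha A)f$ vanishes away from hub 1.

Give the value $f_r=\tau_\ell T_r(1/\alpha)$ to the nodes $r$ steps from hub 2 along each path. Then
$$f_0=\alpha f_1,\qquad 2f_r=\alpha(f_{r-1}+f_{r+1}),\qquad f_\ell=1 .$$
These are the required equations, so $\mathbb E[X_2\mid X_1=1]=f_0=\tau_\ell$. The hubs have equal variances, so this is their correlation. ∎

### C.2 Proof of Theorem 5

By Lemma 13 and continuity, there is an $s\in(0,1]$ with $sb/(1-sa)=\theta$. It satisfies
$$s\le\frac\theta b\le\frac{\theta}{(1-\alpha)\tau_\ell}.$$

Fix two hubs and $m$ strands, and leave all other nodes isolated. We consider two kinds of model.

- For a $t$-subset $\mathcal A$ of the strands, the model $P_{\mathcal A}$ attaches those strands to the hubs as in C.1. The other strands are independent, each with precision matrix $I-W$. Here $R(1,2)=0$.
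- In the model $P_0$ no strand is attached, and the hubs have precision matrix $I-sM$. Here $R(1,2)=\theta$.

All these models are attractive and $\alpha$-walk-summable. Each is Markov on a relabeling of the graph in the hypothesis. For $P_0$, use any edge of the theta graph as the edge $(1,2)$.

Let $\overline P$ be the average of $P_{\mathcal A}^{\otimes n}$ over a uniform $\mathcal A$. An estimator as in Definition 1 reports $(1,2)$ with probability at least $3/4$ under $P_0^{\otimes n}$, and at most $1/4$ under $\overline P$. So it suffices to show that these two laws are at total variation distance less than $1/2$ whenever $n$ is at most the right side of (2).

The hub samples $x_1,\dots,x_n\in\mathbb R^2$ have the same law in all the models. Condition on them. The strands are then independent Gaussians with covariance $(I-W)^{-1}$. In sample $r$, an attached strand has mean $w(I-W)^{-1}Fx_r$, and an unattached strand has mean zero.

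Whiten each strand and stack its $n$ samples. We obtain $m$ independent standard Gaussian vectors, of which those in $\mathcal A$ are shifted by a common vector of squared norm
$$\nu=\frac st\sum_{r=1}^nx_r^TMx_r .$$
Put $\Lambda=\log(1+m/(4t^2))$. By Lemma 13 and the bound on $n$,
$$\mathbb E\nu=\frac{ns}t\operatorname{tr}\big(M(I-sM)^{-1}\big)\le\frac{2n\theta}{t(1-\alpha)^2\tau_\ell}\le\frac\Lambda8 .$$
Hence $\nu\le\Lambda$ with probability at least $7/8$.

Suppose $\nu\le\Lambda$, and let $\mathcal A'$ be an independent copy of $\mathcal A$. The $\chi^2$ divergence between the conditional laws satisfies
$$\begin{aligned}
1+\chi^2=\mathbb E\,e^{\nu|\mathcal A\cap\mathcal A'|}
&=\mathbb E\sum_{\mathcal B\subseteq\mathcal A'}(e^\nu-1)^{|\mathcal B|}\,\mathbf 1\{\mathcal B\subseteq\mathcal A\}\\
&\le\Big(1+\frac tm(e^\nu-1)\Big)^t\le e^{1/4}.
\end{aligned}$$
Here we used $\mathbb P(\mathcal B\subseteq\mathcal A)\le(t/m)^{|\mathcal B|}$. Averaging over the hub samples,
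$$d_{\rm TV}(\overline P,P_0^{\otimes n})\le\frac18+\frac12\sqrt{e^{1/4}-1}<0.4 .\qquad∎$$

### C.3 Proof of Theorem 6

*Upper bounds.* We have $\theta>\tau_{\gamma+1}$. Part 1 of Theorem 3, with $\epsilon=(\theta-\tau_{\gamma+1})/2$, gives the bound on $n_+$. Part 3 of Theorem 3, with path length $\gamma+1$, gives the bound on $n$. If $\theta>\alpha\tau_\gamma$, it applies with path length $\gamma$ and $\epsilon=(\theta-\alpha\tau_\gamma)/2$.

*The $\log p$ term.* Following Wang et al. (2010), place one edge of correlation $\theta$ at a uniformly random pair, with all variances equal to one. Each such model has Kullback–Leibler divergence $-\frac12\log(1-\theta^2)$ from $\mathcal N(0,I)$. Fano's inequality gives
$$-\frac n2\log(1-\theta^2)\ge\frac34\log\binom p2-\log2,$$
so $n_+\ge c\log p$.

*The $\sqrt\eta$ term.* Put $t_0=\lceil\eta/\gamma^2\rceil$. We may assume $t_0\ge4$, since otherwise the previous bound suffices. By (1), a graph attaining $\eta$ contains $\Theta_{t_0,\ell}$ with $\ell\le\gamma$, and so $\tau_\ell\ge\theta$.

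Keep $t=\lfloor\sqrt{t_0}\rfloor$ of its paths, and use the interiors of the other $m=t_0-t$ as the further paths. Then $m\ge t$ and $m\ge t^2/2$. Theorem 5 gives $n_+\ge c\sqrt\eta$.

*Part 2.* Take $t=t_0\le\eta$. The theta graph from (1) has at most $3\gamma\eta$ nodes, so it meets at most that many of the given paths. For large $p$, at least $p^\kappa\eta^2/2\ge t$ of them remain, and each contains a path on $\ell-1$ nodes. Theorem 5 gives $n_+\ge c\,\eta\log(1+p^\kappa/8)$. ∎

### C.4 Proof of Corollary 9

We use the following case of the extension theorem of Spencer (1990). Fix $r\ge2$, and let the edge probability be $c/p$ with $c^r/p\gg\log p$. Then asymptotically almost surely every two nodes are joined by $(1+o(1))c^r/p$ paths of length $r$.

By monotonicity in $c$, for each fixed $r\ge1$, every two nodes of $G$ are joined by at most $p^{(r\beta-1)_++o(1)}$ paths of length $r$. The maximum degree is $O(p^\beta)$. Write $\gamma=\gamma(\theta)$ and $e=\min\{\beta,(\gamma\beta-1)_+\}$. It follows that $1+\eta_\gamma(G)\le p^{e+o(1)}$. If $\gamma\beta\le1$, part 1 of Theorem 6 finishes the proof.

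Suppose $\gamma\beta>1$. Two given nodes are joined by $p^{\gamma\beta-1+o(1)}$ paths of length $\gamma$. The number of these through any one inner node is at most
$$\sum_{r=1}^{\gamma-1}p^{(r\beta-1)_++((\gamma-r)\beta-1)_++o(1)}\le p^{((\gamma-1)\beta-1)_++o(1)} .$$
Dividing gives $\eta_\gamma(G)\ge p^{e-o(1)}$.

The graph is asymptotically almost surely Hamiltonian (Pósa, 1976), so it contains $\Omega(p)$ disjoint paths on $\gamma-1$ nodes. Since $e<1/2$, part 2 of Theorem 6 applies. ∎

### C.5 Proof of Proposition 10

Take the model of C.1 with $\ell=\gamma+1$ and $s=1$, together with a disjoint edge of weight $\theta$. All weights are at least $\theta$. The girth is $2\gamma+2$, so $\eta_\gamma\le1$.

A set $S$ of at most $t/2$ nodes, not containing a hub, leaves at least half of the strands intact. The conditional covariance $\Sigma(1,2|S)$ is the total weight of the walks between the hubs that avoid $S$, and all these weights are nonnegative. Keeping only the walks that cross a single intact strand gives
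$$\Sigma(1,2|S)\ge b/2\ge(1-\alpha)\tau_{\gamma+1}/2\ge2\theta .$$
The disjoint edge has conditional covariance $\theta/(1-\theta^2)<2\theta$ given any set of other nodes. So every threshold that reports this edge also reports the non-edge $(1,2)$. ∎
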